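# A Diagonal Proof of Martin-Löf Non-Convergence for Universal Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lattimore and Hutter proved that every universal mixture has a Martin-Löf random sequence on which its predictions are bounded away from 1/2 at a set of times of positive upper density. We give a short direct proof. It applies a construction of Hutter and Muchnik to the mixture with one component deleted, and diagonalises so that the result is the deleted component. The same calculation covers the normalised mixture and gives positive lower density.

*Keywords:* Solomonoff induction; Martin-Löf randomness; diagonalisation.

## 1. Introduction

A sequence predictor assigns probabilities to the next bit $\alpha_n$ on the basis of the earlier bits $\alpha_{<n}$. The universal mixture $M$ of Solomonoff and Levin does so using a weighted sum of all lower semicomputable semimeasures [8, 10]. When the bits are fair coin tosses, $M(\alpha_n|\alpha_{<n})$ tends to $\frac12$ almost surely [8]. One may ask whether it does so on every sequence that is random in the sense of Martin-Löf [7].

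Hutter and Muchnik [1] gave the first counterexample. They started from a universal semimeasure and took the leftmost sequence along which it never exceeds the Lebesgue measure. They then mixed in, with a large weight, the Lebesgue measure restricted to the left of that sequence. The sequence is random, and the new semimeasure does not converge on it.

Lattimore and Hutter [3, 4] showed that convergence fails for *every* universal mixture. Their main theorem [4, Thm. 6] says that the errors exceed a fixed $\varepsilon>0$ on a set of positive upper density. The difficulty is that the mixture is now given, so nothing may be added to it. Their argument, the only one we know of, is by contradiction. It assumes convergence on a set of density one, estimates an auxiliary mixture along runs of ones of every length, and compresses the random sequence by encoding it in two other sequences. A further argument handles the normalised mixture [4, Thm. 13].

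We show that, on a suitable cylinder, every universal mixture already has the form built by Hutter and Muchnik. For each $j$, delete the $j$th component of $M$ and apply their construction to what remains, working above the string $0^{j-1}1$. These constructions occupy disjoint cylinders, so together they form one lower semicomputable semimeasure $\nu$. This $\nu$ has some index $j$, and on the $j$th cylinder it is exactly the component that was deleted. Its weight may be tiny, but a comparison of the two possible next bits shows that any positive weight suffices. No Kolmogorov complexity or coding argument is needed. The errors are also located explicitly: one occurs at every occurrence of $10$ after the first $j$ bits.

The leftmost sequence and the measure to its left are due to Hutter and Muchnik [1, §4]. Subtracting part of a component from $M$ appears in the auxiliary mixture of [4, §4], where it is done after the sequence has been chosen. Reserving a cylinder for each index is a standard device, and the self-reference is in the spirit of Kleene's recursion theorem [2], which we do not need. Our contribution is to delete the component before choosing the sequence, together with the direct comparison that this permits.

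Section 2 fixes the definitions and Section 3 proves the main theorem. Section 4 reads off the normalised version, and Section 5 concludes.

## 2. Notation

**General.** We write $\mathbb N=\{1,2,\dots\}$. The value of $[\![P]\!]$ is $1$ when $P$ holds and $0$ when it fails. The lower and upper densities $\underline d(A)$ and $\bar d(A)$ of $A\subseteq\mathbb N$ are the limit inferior and limit superior of $|A\cap\{1,\dots,n\}|/n$.

**Strings.** Let $\mathcal B^*$ and $\mathcal B^\infty$ be the finite and the infinite binary strings. We use $\epsilon$ for the empty string, $\ell(x)$ for length, $x_{1:n}$ for the first $n$ bits, and $x_{<n}$ for $x_{1:n-1}$. The prefix relation is $\sqsubseteq$. Strings of equal length, finite or infinite, are ordered lexicographically by $<$. The cylinder of $x$ is $\Gamma_x:=\{\omega\in\mathcal B^\infty:x\sqsubseteq\omega\}$.

**Measures and semimeasures.** A function $\mu:\mathcal B^*\to[0,1]$ is a semimeasure if $\mu(x)\ge\mu(x0)+\mu(x1)$ for all $x$. A real-valued function $f$ is lower semicomputable if the relation $q<f(x)$, for rational $q$, is recursively enumerable. The Lebesgue measure on $\mathcal B^\infty$ is $\lambda$, and $\lambda(x):=\lambda(\Gamma_x)=2^{-\ell(x)}$.

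**Universal mixtures.** Let $\nu_1,\nu_2,\dots$ list all lower semicomputable semimeasures, with repetitions allowed, so that $(i,x)\mapsto\nu_i(x)$ is lower semicomputable. Let $i\mapsto w_i>0$ be lower semicomputable with $\sum_i w_i\le1$. Any such list and weights define a universal mixture
$$M(x):=\sum_{i\in\mathbb N}w_i\nu_i(x).$$
Since $\lambda$ is in the list, $M$ is positive. Its plain and normalised predictions of a bit $b$ are
$$M(b|x):=\frac{M(xb)}{M(x)},\qquad M_{\rm norm}(b|x):=\frac{M(xb)}{M(x0)+M(x1)}.$$

**Martin-Löf randomness.** As in [1, 4], we take Levin's characterisation [5] as the definition. A sequence $\alpha$ is $\lambda$-random if
$$\sup_n\,2^nM(\alpha_{1:n})<\infty.\tag{1}$$
The choice of $M$ does not matter, because any two universal mixtures agree up to a constant factor.

It is classical that each block $x$ occurs in a $\lambda$-random sequence with limiting frequency $2^{-\ell(x)}$ [6, §2.6]. Our theorems need only the following weak form, which we prove for completeness.

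**Lemma 1.** *If $\alpha$ is $\lambda$-random, then $\underline d(\{n:\alpha_n\alpha_{n+1}=10\})>0$.*

*Proof.* Let $\mu$ be the computable measure that generates bits in independent pairs, giving probability $\frac1{10}$ to the pair $10$ and $\frac3{10}$ to each other pair. Suppose that $k_n$ of the first $n$ disjoint pairs of $\alpha$ equal $10$. Since $\mu$ is a component of $M$, Eq. 1 gives a constant $c$ with
$$3^{-k_n}(3/10)^n=\mu(\alpha_{1:2n})\le c\,4^{-n}$$
for all $n$. Hence $3^{k_n}\ge(6/5)^n/c$, and so $\liminf_n k_n/n>0$. $\square$

## 3. Martin-Löf Non-Convergence

The following is Theorem 6 of Lattimore and Hutter [4], with upper density strengthened to lower density.

**Theorem 2.** *For every universal mixture $M$ there are a $\lambda$-random $\alpha$ and an $\varepsilon>0$ such that*
$$\underline d\left(\left\{n:\left|M(\alpha_n|\alpha_{<n})-\tfrac12\right|>\varepsilon\right\}\right)>0.$$

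We first build one candidate sequence for each index $j$, and a single semimeasure from all the candidates.

**Definition 3.** For $j\in\mathbb N$ let
$$z^j:=0^{j-1}1,\qquad R_j:=\sum_{i\ne j}w_i\nu_i.$$
Each $R_j$ is a semimeasure. Call a finite string $x$ *$j$-heavy* if $z^j\sqsubseteq x$ and $R_j(x)>2^{j-\ell(x)}$. Define $\alpha^j\in\mathcal B^\infty$ by
$$\alpha^j_{1:j}:=z^j,\qquad \alpha^j_n:=[\![\,\alpha^j_{<n}0\text{ is $j$-heavy}\,]\!]\quad(n>j).$$
Finally, let
$$L:=\bigcup_{j\in\mathbb N}\{\omega\in\Gamma_{z^j}:\omega<\alpha^j\},\qquad \nu(x):=\lambda(\Gamma_x\cap L).$$

**Lemma 4.** *The construction has the following properties.*

(i) *$R_j(\alpha^j_{1:n})\le2^{j-n}$ for all $n\ge j$. That is, $\alpha^j$ has no $j$-heavy prefix.*

(ii) *$\nu$ is a lower semicomputable semimeasure.*

*Proof.* For (i) we use induction on $n$. The case $n=j$ holds because $R_j\le1$. Let $n>j$. If $\alpha^j_n=0$, then the bound holds by the definition of $\alpha^j_n$. If $\alpha^j_n=1$, then
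$$R_j(\alpha^j_{<n}1)\le R_j(\alpha^j_{<n})-R_j(\alpha^j_{<n}0)<2^{j-n+1}-2^{j-n}=2^{j-n}.$$

For (ii), let $x$ and $y$ range over the extensions of $z^j$ of a given length $n$. We claim that
$$x<\alpha^j_{1:n}\iff\text{every }y\le x\text{ has a $j$-heavy prefix}.\tag{2}$$
If $y\le x<\alpha^j_{1:n}$, then $y$ first differs from $\alpha^j$ at some $k>j$ with $y_k=0$ and $\alpha^j_k=1$. So $y_{1:k}=\alpha^j_{<k}0$ is $j$-heavy. If $x\ge\alpha^j_{1:n}$, then by (i) the right side fails for $y=\alpha^j_{1:n}$. This proves the claim.

The function $(j,x)\mapsto R_j(x)$ is lower semicomputable, and Eq. 2 quantifies over finitely many $y$. Its right side is therefore recursively enumerable in $(j,x)$. The set $L$ is the union of the cylinders $\Gamma_x$ enumerated in this way. If $L_t$ is the union of those found within $t$ steps, then the computable rationals $\lambda(\Gamma_u\cap L_t)$ increase to $\nu(u)$ for every string $u$. So $\nu$ is lower semicomputable. It is a semimeasure because $\lambda$ is a probability measure. $\square$

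*Proof of Theorem 2.* By Lemma 4(ii) there is a $j$ with $\nu_j=\nu$. Put $\alpha:=\alpha^j$ and $w:=w_j>0$, so that
$$M=R_j+w\nu.$$
Lemma 4(i) and $\nu\le\lambda$ give $M(\alpha_{1:n})\le(2^j+w)2^{-n}$ for all $n\ge j$. Hence $\alpha$ is $\lambda$-random.

Take any $n>j$ with $\alpha_n\alpha_{n+1}=10$, and let $x:=\alpha_{<n}$. The cylinders $\Gamma_{z^i}$ are pairwise disjoint and $z^j\sqsubseteq x$, so a sequence $\omega\in\Gamma_x$ belongs to $L$ exactly when $\omega<\alpha$. Since $x10\sqsubseteq\alpha$, the set $L$ contains $\Gamma_{x0}$ and is disjoint from $\Gamma_{x11}$. Thus
$$\nu(x0)=2^{-n},\qquad \nu(x1)\le\tfrac12\,2^{-n}.$$
Since $\alpha_n=1$, Definition 3 and Lemma 4(i) give
$$R_j(x0)>2^{j-n},\qquad R_j(x1)\le2^{j-n}.$$
Substituting into $M=R_j+w\nu$, we get
$$M(x0)>(2^j+w)\,2^{-n},\qquad M(x1)\le(2^j+w/2)\,2^{-n}.\tag{3}$$
Set $\varepsilon:=w/(2^{j+3}+6w)>0$, which does not depend on $n$. Then
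$$M(\alpha_n|\alpha_{<n})\overset{(a)}{\le}\frac{M(x1)}{M(x0)+M(x1)}\overset{(b)}{<}\frac{2^j+w/2}{2^{j+1}+3w/2}=\frac12-\varepsilon.\tag{4}$$
Here (a) holds because $M$ is a semimeasure. Step (b) follows from Eq. 3, since the fraction increases with $M(x1)$ and strictly decreases with $M(x0)$. By Lemma 1, the times $n>j$ with $\alpha_n\alpha_{n+1}=10$ have positive lower density. $\square$

**Remark 5.** The choice of $j$ is not circular. The list and the weights determine every $R_j$, these determine $\nu$, and only then is an index of $\nu$ chosen. If $\nu$ occurs in the list more than once, its other copies stay in $R_j$ and no step changes.

## 4. Normalised Non-Convergence

The same calculation gives Theorem 13 of [4], again with lower density.

**Theorem 6.** *For every universal mixture $M$ there are a $\lambda$-random $\alpha$ and an $\varepsilon>0$ such that*
$$\underline d\left(\left\{n:\left|M_{\rm norm}(\alpha_n|\alpha_{<n})-\tfrac12\right|>\varepsilon\right\}\right)>0.$$

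*Proof.* Take $\alpha$ and $\varepsilon$ from the proof of Theorem 2. The second expression in Eq. 4 is $M_{\rm norm}(\alpha_n|\alpha_{<n})$. $\square$

## 5. Summary

For every universal mixture $M$ we have constructed a $\lambda$-random $\alpha$ and an $\varepsilon>0$ such that, for all sufficiently large $n$,
$$\alpha_n\alpha_{n+1}=10\quad\Longrightarrow\quad M(\alpha_n|\alpha_{<n})\le M_{\rm norm}(\alpha_n|\alpha_{<n})<\tfrac12-\varepsilon.$$
By the classical block frequencies quoted before Lemma 1, the sets in Theorems 2 and 6 therefore have lower density at least $\frac14$. The simplification comes from the choice of witness. The proof in [4] analyses a leftmost sequence defined from $M$ itself, whereas ours is defined from $R_j$.

**Open Problems.** The identity $M=R_j+w_j\nu_j$ requires a mixture. Some lower semicomputable semimeasures dominate all others up to constant factors without being universal mixtures [9]. Lattimore and Hutter [4, §7] ask whether one of these converges on every $\lambda$-random sequence. The present argument does not decide that question.
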